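\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wcL}{\widetilde{\mathcal{L}}}
\newcommand{\hcL}{\widehat{\mathcal{L}}}
\newcommand{\fm}{\varphi}
\newcommand{\fms}{\widetilde{\varphi}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pol}{\mathsf{Pol}}
\DeclareMathOperator{\rank}{rank}

\title{When Is the Hypo-Elliptic Graph Laplacian Hypo-Elliptic?}
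\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hypo-elliptic graph Laplacian of Toth, Lee, Hacker and Oberhauser propagates the signature of a random walk on a graph with node attributes in $\R^d$. Its name comes from an analogy, and we ask when the name is literally correct. At tensor degree $M$, the operator rescales to a sum of squares on the group of loop signatures, with one square for each independent cycle of the graph. H\"ormander's condition requires at least $N=\sum_{m=2}^M(m-1)\binom{m+d-2}{m}$ cycles. We prove that for generic attributes this count is also sufficient: for every graph when $d=2$, and in all dimensions for every graph whose degrees are at most a fixed small power of $d+M$. For the same graphs, the truncated feature of a closed walk yields its net flow through every edge exactly when there are at most $N$ cycles. For every $d\ge3$ and every $M\geq 2$, the count is not sufficient if the degrees are unrestricted.
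\end{abstract}

\section{Introduction}

A random walk on a graph with attributes in $\R^d$ traces out a polygonal path. Toth, Lee, Hacker and Oberhauser \cite{TLHO} use the expected signature of this path as a node feature, and show that it solves a diffusion equation for a tensor-valued matrix. They call this matrix the hypo-elliptic graph Laplacian, after the operator that Gaveau \cite{Gaveau} studied for Brownian motion. Gaveau's operator is hypo-elliptic because the Brownian signature spreads in every available direction. Whether the signature of a walk on a finite graph does so is not clear, and two classical results indicate what has to be checked.

\begin{description}
\item[H\"ormander's Condition.] A sum of squares of vector fields is hypo-elliptic if the fields and their iterated brackets span every tangent space \cite{Hormander}. For left-invariant fields on a nilpotent group, this means that they span the Lie algebra modulo its commutators.
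\item[Generalized Areas.] Modulo commutators, the signature of a loop records the integrals of closed polynomial $2$-forms over a spanning surface. Up to tensor degree $M$ there are
\begin{equation}\label{eq:N}
N=\sum_{m=2}^M(m-1)\binom{m+d-2}{m}
\end{equation}
such areas \cite{Chen}. Thus $N=\binom M2$ when $d=2$, and $N=\binom d2$ when $M=2$.
\end{description}

A walker on a finite graph stays in a bounded set and accumulates area only by going around cycles. If there are $\beta$ independent cycles, everything depends on the $\beta\times N$ matrix of their areas. A relation among its columns is a direction in which nothing diffuses. A relation among its rows is a cycle that no area detects. The rows cannot be varied separately, because the cycles share nodes, and there may be far fewer attribute coordinates than rows. We show that in two broad regimes the matrix nevertheless has maximal rank.

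\paragraph{Related Work.}
The guarantees in \cite{TLHO} on characterizing random walks use all tensor degrees, whereas the algorithms truncate. To our knowledge, H\"ormander's condition for the truncated operator has not been examined. Random walks on nilpotent covering graphs converge to hypo-elliptic diffusions by work of Ishiwata \cite{Ishiwata} and Ishiwata, Kawabi and Namba \cite{IKN}. Our scaling limit is a routine adaptation of their harmonic realization method. In their setting the group is built from the covering, so the cycles generate it by construction. Le Jan's loop signatures \cite{LeJan} are likewise intrinsic to the graph. Here the group is prescribed by $d$ and $M$, and generation is the issue.

One case of our rank theorem is known in another language. For a complete graph on $n$ points in general position in the plane, the area matrix is invertible at $M=n-1$. This is the planar case of the inverse moment theorem of Gravin, Pasechnik, Shapiro and Shapiro \cite[Theorem 13]{GPSS}, and is close to Hakopian interpolation \cite{Hakopian}. It shows that degree $n-1$ detects the cycles of any graph on these points. For generic points we find the least such degree for every graph; it is about $\sqrt{2\beta}$, and hence $O(\sqrt n)$ for sparse graphs. At $M=2$ the edge $ij$ contributes $\frac12f(i)\wedge f(j)$, where $f$ denotes the attributes. Brakensiek et al.\ \cite{BDGGL} show that the matroid of these vectors is dual to Kalai's hyperconnectivity matroid, so even the lowest degree of our problem is a relative of generic rigidity. Our proof borrows the strategy of the Horace method, and our bounded-degree theorem is modelled on the asymptotic theorem of Alexander and Hirschowitz for multiple points \cite{AH}. Their theorem does not apply here, since its interpolation conditions are positioned independently of each other.

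\paragraph{Contribution and Outline.}
We give conditions under which hypo-ellipticity is decided by counting cycles.
\begin{itemize}
\item Section~\ref{sec:loops} defines the period map, which sends a cycle to its areas. Theorem~\ref{thm:limit} shows that the rescaled Laplacian is hypo-elliptic exactly when this map is onto.
\item Theorem~\ref{thm:main}, our main result, shows that its generic rank is $\min(\beta,N)$ for all graphs if $d=2$, and for all graphs with degrees at most $(d+M)^{1/\kappa}$, where $\kappa$ is an absolute constant.
\item Corollary~\ref{cor:main} gives the resulting thresholds. Proposition~\ref{prop:hubs} shows that $d=2$ is the only dimension where the degrees can be arbitrary, and that the degree bound is optimal up to the value of $\kappa$.
\item Section~\ref{sec:method} describes the method. Complete proofs are in the appendices.
\end{itemize}

\section{Loop Features and Periods}\label{sec:loops}

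Fix $d,M\ge2$. Let $H_M$ be the tensor algebra over $\R^d$ truncated at degree $M$, and let $\fm:\R^d\to H_M$ be the tensor exponential. The sequence feature map of \cite{TLHO}, without time parametrization, is
\[
\fms(x_0,\ldots,x_k)=\fm(x_0)\fm(x_1-x_0)\cdots\fm(x_k-x_{k-1}).
\]
It is the truncated signature of the polygonal path through $0,x_0,\ldots,x_k$.

\paragraph{The Group of Loop Signatures.}
Let $\ff=\bigoplus_{m\ge1}\ff_m$ be the free Lie algebra over $\R^d$, and put
\[
\fn=\ff_2\oplus\cdots\oplus\ff_M\subset H_M,\qquad \bG=\exp\fn .
\]
By Chow's theorem, $\bG$ is the set of truncated signatures of polygonal loops at $0$ \cite[Chapter 7]{FV}. By the Shirshov--Witt theorem \cite[Chapter 2]{Reutenauer}, the Lie algebra $\ff'=[\ff,\ff]$ is free over a graded complement of $[\ff',\ff']$. Counting these free generators gives a second grading $\fn=\fn_1\oplus\fn_2\oplus\cdots$, in which $\fn_1$ generates $\fn$. We write $\delta_\eps$ for the automorphism of $\bG$ that scales $\fn_j$ by $\eps^j$. Chen's formula \cite{Chen} states that $\dim\fn_1=N$.

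\paragraph{Closed Forms.}
Let $\Omega_m$ be the space of closed $2$-forms on $\R^d$ whose coefficients are homogeneous polynomials of degree $m-2$, and let $\Omega=\Omega_2\oplus\cdots\oplus\Omega_M$. With $\sigma_j=\binom{j+d-1}{j}$, the Poincar\'e lemma gives
\begin{equation}\label{eq:dim}
\dim\Omega_m=d\sigma_{m-1}-\sigma_m=\frac{(m-1)(d-1)}{m}\,\sigma_{m-1}=(m-1)\binom{m+d-2}{m}.
\end{equation}
For $\eta\in\Omega$, the integral of a primitive of $\eta$ around a loop is a linear functional of the truncated signature, by the shuffle identity. It is additive under concatenation, and it vanishes on all loops only if $\eta=0$. Comparing dimensions, we identify $\Omega$ with the space of continuous homomorphisms $\bG\to\R$, that is, with $\fn_1^*$. The value of $\eta$ on the triangle $0\to x\to y\to0$ is
\[
\tau_\eta(x,y)=\int_{\triangle}\eta_{s_1x+s_2y}(x,y)\,ds_1ds_2,\qquad \triangle=\{s_1,s_2\ge0,\ s_1+s_2\le1\}.
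\]
This is an antisymmetric polynomial in $(x,y)$ with $\tau_\eta(0,y)=0$. It is homogeneous of total degree $m$ for $\eta\in\Omega_m$, and it vanishes identically only for $\eta=0$.

\paragraph{The Period Map.}
Let $\cG$ be a simple graph with nodes $\cV=\{1,\ldots,n\}$, edges $\cE$ and attributes $f:\cV\to\R^d$. A \emph{cycle} is a real antisymmetric matrix $c=(c_{ij})$ that is supported on the edges and has zero row sums. We reserve the word \emph{circuit} for a simple closed walk. The cycles form a space $Z(\cG)$, with inner product $\sum_{i<j}c_{ij}c'_{ij}$ and dimension $\beta=\beta(\cG)$. For connected graphs, $\beta=|\cE|-n+1$. The \emph{period map} is
\[
\Pi_f:Z(\cG)\to\fn_1,\qquad \langle\Pi_fc,\eta\rangle=\sum_{i<j}c_{ij}\,\tau_\eta(f(i),f(j)).
\]
A property holds for \emph{generic} $f$ if it holds outside the zero set of a nonzero polynomial. It then holds almost surely after any random perturbation of the attributes that has a joint density.

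\section{H\"ormander's Condition on Graphs}\label{sec:main}

Suppose that $\cG$ is connected with $n\ge2$, and let $P$ be the transition matrix of its simple random walk. The hypo-elliptic graph Laplacian is $\wcL=I-\widetilde P$, where $\widetilde P_{ij}=P_{ij}\fm(f(j)-f(i))$.

\paragraph{Removing the Endpoint.}
The element $g_{ij}=\fm(f(i))\fm(f(j)-f(i))\fm(-f(j))$ is the signature of a triangle and lies in $\bG$. Along any walk,
\begin{equation}\label{eq:factor}
\fms(f(i_0),\ldots,f(i_k))=g_{i_0i_1}\cdots g_{i_{k-1}i_k}\,\fm(f(i_k)).
\end{equation}
The last factor takes finitely many values, so the diffusion takes place in $\bG$. Its Laplacian acts on functions on $\cV\times\bG$ by
\[
\hcL u(i,\by)=u(i,\by)-\sum_jP_{ij}\,u(j,\by g_{ij}).
\]
On functions $u(i,\by)=\langle\boldsymbol\ell,\by\mathbf v_i\rangle$ with $\boldsymbol\ell\in H_M$, this multiplies $\mathbf v\in H_M^n$ by $F\wcL F^{-1}$, where $F=\operatorname{diag}(\fm(f(i)))$. Fix a base node, and let $\Gamma\subset\bG$ be the group of products $g_{i_0i_1}\cdots g_{i_{k-1}i_k}$ along closed walks at that node.

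\paragraph{The Scaling Limit.}
Take an orthonormal basis $c^1,\ldots,c^\beta$ of $Z(\cG)$. Viewing elements of $\fn$ as left-invariant vector fields on $\bG$, set
\[
\cA=\frac1{2|\cE|}\sum_{s=1}^\beta(\Pi_fc^s)^2 .
\]

\begin{theorem}\label{thm:limit}
For every $u\in C_c^\infty(\bG)$ there are functions $u_\eps$ on $\cV\times\bG$ such that, uniformly as $\eps\to0$,
\[
u_\eps(i,\by)=u(\delta_\eps\by)+O(\eps),\qquad -\eps^{-2}\hcL u_\eps(i,\by)=(\cA u)(\delta_\eps\by)+O(\eps).
\]
Moreover, the following are equivalent: \textup{(i)} $\cA$ is hypo-elliptic; \textup{(ii)} $\Pi_f$ is onto; \textup{(iii)} no nonzero polynomial function on $\bG$ vanishes on $\Gamma$.
\end{theorem}

Condition (iii) involves no limit. It says that the features of closed walks satisfy only those polynomial identities that hold for all loops.

\paragraph{Maximal Rank.}
By Theorem~\ref{thm:limit}, hypo-ellipticity requires $\beta\ge N$ whatever the attributes. For instance, the width $d=128$ and degree $M=2$ of the molecular experiments in \cite{TLHO} give $N=8128$, which no graph with at most $128$ nodes reaches. Our main result provides the converse.

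\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa$ with the following property. Let $\cG$ be a simple graph, connected or not, whose degrees are at most $\Delta$, where $\Delta\ge2$. Suppose that
\[
d=2\qquad\text{or}\qquad \Delta^\kappa\le d+M .
\]
Then $\rank\Pi_f=\min(\beta,N)$ for generic attributes $f$.
\end{theorem}

In particular, for each $\Delta$ there are only finitely many pairs $(d,M)$ for which some graph with degrees at most $\Delta$ has deficient generic rank.

We say that degree $M$ \emph{counts cycles} if, for each oriented edge, the net number of times that a closed walk at the base node crosses this edge is a linear functional of the feature \eqref{eq:factor}.

\begin{corollary}\label{cor:main}
For a connected graph as in Theorem~\ref{thm:main} and generic $f$:
\begin{enumerate}
\item the operator $\cA$ is hypo-elliptic if and only if $|\cE|-n+1\ge N$;
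\item degree $M$ counts cycles if and only if $|\cE|-n+1\le N$.
\end{enumerate}
The second statement is unchanged if polynomial functions of the feature are allowed.
\end{corollary}

For example, the Petersen graph has $\beta=6$. With generic planar attributes, its operator is hypo-elliptic exactly for $M\le4$, and its features count cycles exactly for $M\ge4$.

\paragraph{An Obstruction from Hubs.}
The plane is special in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:hubs}
Let $d\ge3$. For the complete bipartite graph $K_{2,n-2}$, which has $\beta=n-3$, the operator $\cA$ is not hypo-elliptic for any $n$, $M$ and $f$. For $M=2$, the conclusion of Theorem~\ref{thm:main} already fails for $K_{2,d+1}$. Hence $\kappa>1$.
\end{proposition}

\section{Sending Nodes to Infinity}\label{sec:method}

The induction behind Theorem~\ref{thm:main} runs over subspaces. Let $C$ be a space of cycles and let $W\subseteq\Omega$ be a subspace. We say that $W$ \emph{detects} $C$ if, for some $f$, no nonzero $c\in C$ has $\Pi_fc$ vanishing on $W$. This is a rank condition, so it then holds for generic $f$. It is open in $W$ and invariant under linear changes of coordinates in $\R^d$. If $\beta>N$ we may delete edges until $\beta=N$. It therefore suffices to prove that
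\begin{equation}\label{eq:goal}
\Omega\text{ detects }Z(\cG)\quad\text{whenever }\beta\le N .
\end{equation}

For a set $S$ of nodes, let $C_S$ consist of the cycles in $C$ that vanish on all edges meeting $S$, and put $r_C(S)=\dim C-\dim C_S$. Adding a node of degree $\nu\ge1$ to $S$ raises $r_C(S)$ by at most $\nu-1$.

\paragraph{Merging Nodes.}
A map $\pi$ between node sets sends a cycle $c$ to the cycle $(\pi_*c)_{ab}=\sum_{\pi(i)=a,\,\pi(j)=b}c_{ij}$, and $\Pi_{f\circ\pi}c=\Pi_f\pi_*c$. Hence
\begin{equation}\label{eq:merge}
\text{if $\pi_*$ is injective on $C$ and $W$ detects $\pi_*C$, then $W$ detects $C$.}
\end{equation}

\paragraph{Residual Spaces.}
Let $\Pol$ be the space of polynomials on $\R^d$ of degree at most $M-1$ that vanish at $0$. For a direction $\theta\ne0$ and $T>0$, define
\[
A_T:\Omega\to\Pol,\qquad (A_T\eta)(x)=\tau_\eta(x,T\theta).
\]
A node placed at $T\theta$, with $T$ large, mainly sees the forms on which $A_T$ grows fastest. The others are left for the rest of the graph.

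\begin{definition}
A subspace $W'\subseteq W$ of codimension $\rho$ is a \emph{residual} of $W$ if there are a direction $\theta$, a number $\lambda\ge0$, and families $\eta_i(T)\in W$ converging to a basis of $W$ as $T\to\infty$, such that:
\begin{itemize}
\item for $i\le\rho$, there are $\lambda_i>\lambda$ and linearly independent $q_i\in\Pol$ with $T^{-\lambda_i}A_T\eta_i(T)\to q_i$;
\item for $i>\rho$, we have $A_T\eta_i(T)=O(T^\lambda)$, and the limits of these $\eta_i(T)$ span $W'$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:infinity}
Let $W'$ be a residual of $W$ of codimension $\rho$, and let $v$ be a node with $r_C(v)\le\rho$. If $W'$ detects $C_v$, then $W$ detects $C$.
\end{lemma}

The residual does not depend on the attributes of the neighbours of $v$, so they remain free for later steps. In the plane we can always arrange $\rho=r_C(v)$ at a node of minimum degree, and this proves the theorem. In higher dimensions we only have the following control over $\rho$. From now on, $t=d+M$.

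\begin{lemma}\label{lem:residual}
Let $0<\eps\le1$. Every $W\subseteq\Omega$ with $\dim W\ge\eps N$ has a residual whose codimension satisfies
\[
\eps^3t/128\le\rho\le4N/\sqrt t .
\]
\end{lemma}

\paragraph{Ears.}
For large $t$, we can almost fill such a codimension by merging many distant nodes. This proves \eqref{eq:goal} when a small proportion of $\Omega$ can be wasted, but at $\beta=N$ nothing can. We create room using \emph{ear nodes}, that is, nodes of degree two that have a neighbour of degree two.

\begin{lemma}\label{lem:ear}
Let $C$ be a space of cycles of a graph with an ear node $v$, and let $\dim C\le\dim W$. If $W$ detects $C_v$, then it detects $C$.
\end{lemma}

Thus removing an ear node costs no forms. We show that deleting a suitable random set of nodes exposes a number of independent ear nodes proportional to $\beta$. That deletion must itself be free of waste. To achieve this we overfill each codimension, and then merge neighbours along the lines of a finite affine plane, which returns the excess cycles to the remaining graph.

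\section{Conclusion}

For generic attributes in the plane, and for bounded-degree graphs once $d+M$ is large, the hypo-elliptic graph Laplacian has a single transition at $N=\beta$. At lower tensor degrees the diffusion fills the group of loop signatures, and at higher degrees the features resolve all cycles. The exponent $\kappa$ in our proof is large, so for $d\ge3$ the theorem is asymptotic. It also does not cover non-generic attributes such as repeated atom types. For $d\ge3$ and unrestricted degrees, Proposition~\ref{prop:hubs} shows that a rank formula must involve more than $\beta$, and we leave that problem open.

\begin{thebibliography}{99}
\bibitem{AH} J.~Alexander and A.~Hirschowitz. An asymptotic vanishing theorem for generic unions of multiple points. \emph{Invent. Math.} 140, 2000.
\bibitem{BDGGL} J.~Brakensiek, M.~Dhar, J.~Gao, S.~Gopi and M.~Larson. Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes. arXiv:2405.00778.
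\bibitem{Chen} K.-T.~Chen. Integration in free groups. \emph{Ann. of Math.} 54, 1951.
\bibitem{FV} P.~Friz and N.~Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.
\bibitem{Gaveau} B.~Gaveau. Principe de moindre action, propagation de la chaleur et estim\'ees sous elliptiques sur certains groupes nilpotents. \emph{Acta Math.} 139, 1977.
\bibitem{GPSS} N.~Gravin, D.~V.~Pasechnik, B.~Shapiro and M.~Shapiro. On moments of a polytope. arXiv:1210.3193.
\bibitem{Hakopian} H.~Hakopian. Multivariate divided differences and multivariate interpolation of Lagrange and Hermite type. \emph{J. Approx. Theory} 34, 1982.
\bibitem{Hormander} L.~H\"ormander. Hypoelliptic second order differential equations. \emph{Acta Math.} 119, 1967.
\bibitem{Ishiwata} S.~Ishiwata. A central limit theorem on a covering graph with a transformation group of polynomial growth. \emph{J. Math. Soc. Japan} 55, 2003.
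\bibitem{IKN} S.~Ishiwata, H.~Kawabi and R.~Namba. Central limit theorems for non-symmetric random walks on nilpotent covering graphs: Part I. arXiv:1806.03804.
\bibitem{LeJan} Y.~Le~Jan. On discrete loop signatures and Markov loops topology. arXiv:1908.05187.
\bibitem{Reutenauer} C.~Reutenauer. \emph{Free Lie Algebras}. Oxford University Press, 1993.
\bibitem{TLHO} C.~Toth, D.~Lee, C.~Hacker and H.~Oberhauser. Capturing graphs with hypo-elliptic diffusions. arXiv:2205.14092.
\end{thebibliography}

\appendix

\section*{Appendix Outline}
Appendix~\ref{apx:limit} proves Theorem~\ref{thm:limit} and Proposition~\ref{prop:hubs}, and derives Corollary~\ref{cor:main}. Appendix~\ref{apx:residual} proves the three lemmas of Section~\ref{sec:method}. Appendices~\ref{apx:plane} and~\ref{apx:bounded} prove the two cases of Theorem~\ref{thm:main}.

\section{Details on H\"ormander's Condition}\label{apx:limit}

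\begin{proof}[Proof of Theorem~\ref{thm:limit}]
For each edge let $\xi_{ij}$ be the $\fn_1$-component of $\log g_{ij}$, so that $\Pi_fc=\sum_{i<j}c_{ij}\xi_{ij}$. The orthogonal projection of $\xi$ onto the cycles is $h_{ij}=\sum_sc^s_{ij}\,\Pi_fc^s$. The remainder is a gradient, so $\xi_{ij}=h_{ij}+\chi_i-\chi_j$ for some $\chi_i\in\fn_1$. Then
\[
g'_{ij}:=e^{-\chi_i}g_{ij}e^{\chi_j}=\exp(h_{ij}+h'_{ij}+\cdots),\qquad h'_{ij}\in\fn_2,
\]
and $h'$ is antisymmetric because $g'_{ji}=(g'_{ij})^{-1}$. Since $\sum_jP_{ij}h_{ij}=0$, Taylor's formula gives
\[
\sum_jP_{ij}\,u(\bz\,\delta_\eps g'_{ij})-u(\bz)=\eps^2\cA_iu(\bz)+O(\eps^3),\qquad \cA_i=\sum_jP_{ij}\big(\tfrac12h_{ij}^2+h'_{ij}\big),
\]
uniformly in $\bz\in\bG$. The mean of $\cA_i$ under the stationary law $\deg(i)/2|\cE|$ is $\frac1{2|\cE|}\sum_{i<j}h_{ij}^2=\cA$. Hence there are $w_i\in C_c^\infty(\bG)$ with $w_i-\sum_jP_{ij}w_j=(\cA_i-\cA)u$. Put $u_\eps(i,\by)=(u+\eps^2w_i)(\bz)$ with $\bz=\delta_\eps(\by e^{\chi_i})$. A step from $i$ to $j$ replaces $\bz$ by $\bz\,\delta_\eps g'_{ij}$, and both estimates follow.

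Suppose that $\Pi_f$ is onto. As $\fn_1$ generates $\fn$, H\"ormander's theorem gives (i). The Zariski closure of $\Gamma$ is an algebraic subgroup of a unipotent group, so it equals $\exp\mathfrak h$ for a subalgebra $\mathfrak h$. Closed walks at the base node span $Z(\cG)$, so $\mathfrak h$ projects onto $\fn_1$. Hence $\mathfrak h=\fn$, which is (iii).

If $\Pi_f$ is not onto, some $\eta\ne0$ annihilates its range. As a polynomial homomorphism $\bG\to\R$, this $\eta$ vanishes on $\Gamma$, so (iii) fails. It is also constant along the flow of every $\Pi_fc^s$. Thus $u=|\eta|$ is a non-smooth distributional solution of $\cA u=0$, and (i) fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The first statement combines Theorems~\ref{thm:limit} and~\ref{thm:main}. If $\beta\le N$, then $\Pi_f$ is injective, so each functional $c\mapsto c_{ij}$ equals $\langle\Pi_fc,\eta\rangle$ for some $\eta$. For closed walks at the base node this is a linear functional of \eqref{eq:factor}. If $\beta>N$, then $\Pi_f$ is onto and $\Gamma$ is Zariski dense. A polynomial on $\bG$ that computes a net crossing number is additive on $\Gamma$, hence on $\bG$, and so belongs to $\Omega$. If such polynomials existed for all edges, $\Pi_f$ would be injective, which is impossible.
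\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hubs}]
Let $a,b$ be the two hubs. Since $d\ge3$, there is a linear surjection $\R^d\to\R^2$ that identifies $f(a)$ and $f(b)$. The image of each circuit consists of two segments traversed back and forth. So the pullback of the area form annihilates the range of $\Pi_f$. For $M=2$, the circuit $a,v,b,w$ has period $\pm\frac12(f(a)-f(b))\wedge(f(v)-f(w))$, and hence $\rank\Pi_f\le d-1$. But $K_{2,d+1}$ has $\beta=d\le N$ and maximum degree $d+1<d+M$.
\end{proof}

\section{Details on Residuals and Ears}\label{apx:residual}

\begin{proof}[Proof of Lemma~\ref{lem:infinity}]
Let $c^1,\ldots,c^r$ be a basis of a complement of $C_v$ in $C$, so $r\le\rho$. Consider the $r\times r$ matrix
\[
B_{ki}=\sum_{u\ne v}c^k_{uv}\,q_i(f(u)).
\]
The matrix $(c^k_{uv})_{k,u}$ has rank $r$. Choose $r$ nodes $u$ that give a nonzero minor, place them at points where the evaluation matrix of $q_1,\ldots,q_r$ is invertible, and place the other nodes at $0$. Then $B$ is invertible. So we may fix generic attributes away from $v$ for which $B$ is invertible and the periods of a basis of $C_v$ against $W'$ have full row rank.

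Set $f(v)=T\theta$. Form the matrix of periods whose rows are $c^1,\ldots,c^r$ and a basis of $C_v$, and whose columns are the $\eta_i(T)$ with $i\le r$ or $i>\rho$. Edges away from $v$ contribute $O(1)$ to each entry. Multiply the first $r$ rows by $T^{-\lambda}$, and column $i\le r$ by $T^{\lambda-\lambda_i}$. The result is
\[
\begin{pmatrix}B+o(1)&O(1)\\ o(1)&B'+o(1)\end{pmatrix},
\]
where $B'$ is the period matrix of $C_v$ against $W'$. It has full row rank for large $T$.
\end{proof}

\paragraph{Two Formulas.}
For $\eta\in\Omega_m$, with $\partial_\theta$ acting on the coefficients,
\begin{equation}\label{eq:bounded}
A_T\Big(\partial_\theta\eta-\frac mT\,\eta\Big)(x)=-\frac{\eta_x(x,\theta)}{m-1}.
\end{equation}
To see this, use $\int_\triangle s_1^as_2^b=a!\,b!/(a+b+2)!$. It shows that $\int_\triangle(mq-\partial_{s_2}q)=q(1,0)/(m-1)$ for every homogeneous $q(s_1,s_2)$ of degree $m-2$. Apply this to $q=\eta_{s_1x+s_2T\theta}(x,T\theta)$ and divide by $-T$.

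Next let $z_1,\ldots,z_d$ be the coordinates on $\R^d$, and let $\theta=e^1$ be the first basis vector. For $l\ne1$, the definition gives
\begin{equation}\label{eq:monomial}
A_T\big(z_1^az_l^b\,dz_l\wedge dz_1\big)(x)=T\,x_l^{b+1}\int_\triangle(s_1x_1+s_2T)^as_1^b\,ds_1ds_2 .
\end{equation}
The term of highest degree in $T$, which is also the term of lowest degree in $x$, is a positive multiple of $T^{a+1}x_l^{b+1}$.

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
Fix $\theta\ne0$. The rational functions of $T$ that are bounded at infinity form a discrete valuation ring. The Smith normal form over this ring gives $A_T|_W=U_T\Lambda_TV_T$. Here $U_T$ and $V_T$ converge to invertible matrices, and $\Lambda_T$ is rectangular diagonal with entries $0$ or $T^{\lambda_i}$, for integers $\lambda_i\le M-1$. Let $\rho$ be the number of positive exponents, and list them first. The columns $\eta_i(T)$ of $V_T^{-1}$ exhibit a residual of codimension $\rho$, with $\lambda=0$. We show that the upper bound holds for every $\theta$, and the lower bound for some $\theta$.

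\emph{Upper bound.} By \eqref{eq:dim},
\[
\rho\le\dim\Pol=\sigma_1+\cdots+\sigma_{M-1}\le\frac{2N}{d-1}.
\]
The map $\partial_\theta:\Omega_m\to\Omega_{m-1}$ is onto, as one sees by integrating the coefficients of a primitive along $\theta$. By \eqref{eq:bounded}, there are therefore families in $\Omega$ that converge to a basis of $\bigoplus_{m<M}\Omega_m$ and have bounded images under $A_T$. On their span, $A_T$ has bounded norm. On the span of $\eta_1(T),\ldots,\eta_\rho(T)$, it expands every vector by at least a constant times $T$. For large $T$ the two spans meet only in $0$, so
\[
\rho\le\dim\Omega_M\le(d-1)\sigma_{M-1}=\frac{d(d-1)}{t-1}(1+\dim\Pol)\le\frac{3dN}{t-1}.
\]
Multiplying the two bounds gives $\rho^2\le12N^2/(t-1)\le16N^2/t$.

\emph{Lower bound.} By the Cauchy--Binet formula, every minor of $A_T|_W$ has degree at most $\rho(M-1)$ in $T$. We find a minor of large degree.

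Let $W_m\subseteq\Omega_m$ be the projection of $W\cap(\Omega_2\oplus\cdots\oplus\Omega_m)$ to $\Omega_m$, so that $\sum_m\dim W_m=\dim W$. Since $\dim\Omega_m$ increases with $m$, the spaces $\Omega_m$ with $m-1\le\frac\eps2(M-1)$ have total dimension at most $\eps N/2$. So we can fix $m$ with
\[
m-1>\tfrac\eps2(M-1),\qquad \dim W_m\ge\tfrac\eps2\dim\Omega_m .
\]
Put $s=\lfloor m/2\rfloor$. For $\eta\in\Omega_m$, let $J_\theta\eta$ be the part of $\tau_\eta(\cdot,\theta)$ of degree at most $s$. Formula \eqref{eq:monomial}, with $0\le b<s$ and $2\le l\le d$, shows that $\rank J_{e^1}\ge s(d-1)$.

We now use a standard averaging argument. By Pieri's rule, the complexification of $\Omega_m$ is the irreducible $GL_d$-module of shape $(m-1,1)$. Give it a $U(d)$-invariant inner product. Let $E_1$ be the orthogonal projection with the same kernel as $J_{e^1}$, and $E_2$ the orthogonal projection onto the complexification of $W_m$. For unitary $g$ we have $\rank(E_1gE_2)\ge\operatorname{tr}(E_1gE_2g^{-1})$. By Schur's lemma, the Haar mean of this trace is $\rank(E_1)\dim W_m/\dim\Omega_m\ge\frac\eps2s(d-1)$. Some $g$ therefore attains this lower bound on the rank, and by Zariski density so does some $g\in GL_d(\R)$. Since $\tau_{g^*\eta}(x,e^1)=\tau_\eta(gx,ge^1)$, we obtain a real $\theta$ with
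\[
\rank(J_\theta|_{W_m})\ge\tfrac\eps2s(d-1).
\]

For $\eta\in W\cap(\Omega_2\oplus\cdots\oplus\Omega_m)$, the coefficient in $A_T\eta$ of a monomial of degree $j\le s$ has degree at most $m-j$ in $T$. Its $T^{m-j}$ term is given by $J_\theta$ applied to the $\Omega_m$-component of $\eta$. A largest nonzero minor of $J_\theta|_{W_m}$ thus gives a minor of $A_T|_W$ of degree at least
\[
\tfrac\eps2s(m-s)(d-1)\ge\tfrac\eps8(m-1)^2(d-1)\ge\tfrac{\eps^3}{32}(M-1)^2(d-1).
\]
Hence $\rho\ge\frac{\eps^3}{32}(M-1)(d-1)$. Finally, $(M-1)(d-1)\ge t-3\ge t/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ear}]
Let $w$ be a neighbour of $v$ of degree two. We may assume $C=C_v\oplus\R c$ with $c_{vw}=1$. Cycles in $C_v$ avoid both $v$ and $w$. Fix attributes of the other nodes that witness that $W$ detects $C_v$. Since $\dim C_v<\dim W$, some nonzero $\eta\in W$ has zero period on all of $C_v$. With $x=f(v)$ and $y=f(w)$, its period on $c$ has the form
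\[
\tau_\eta(x,y)+q(x)+q'(y).
\]
If this vanished identically, setting $x=0$ or $y=0$ would show that $q$ and $q'$ are constants with sum zero. Then $\tau_\eta=0$, a contradiction. So $x$ and $y$ can be chosen to make the period nonzero, and $W$ detects $C$.
\end{proof}

\section{Planar Attributes}\label{apx:plane}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $d=2$]
Identify the form $q\,dz_2\wedge dz_1$ with the polynomial $q$. Call a space $W$ of polynomials \emph{standard} if, for some $j\ge0$, it is the sum of all polynomials of degree less than $j$ and a space $Y$ of homogeneous polynomials of degree $j$, with $h:=\dim Y\le j$. The space $\Omega$ is standard. We prove by induction on the number of nodes that every standard $W\subseteq\Omega$ with $\dim W\ge\beta$ detects $Z(\cG)$.

Let $v$ have minimum degree $\nu$, and put $r=\beta(\cG)-\beta(\cG-v)$. If $r=0$, apply the induction hypothesis to $\cG-v$. Otherwise $1\le r\le\nu-1$. Since the graph is simple, $n\ge\nu+1$, and so
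\[
\binom{j+2}2>\dim W\ge\beta\ge\frac{n(\nu-2)}2+1\ge\binom\nu2\ge\binom{r+1}2 .
\]
Thus $r\le j$.

We next make $W$ monomial. The Wronskian of a basis of $\{q(1,\cdot):q\in Y\}$ is nonzero at some point, which a shear moves to $0$. Then $Y$ has a basis of the form $z_1^{j-b}z_2^b+O(z_2^{b+1})$, $0\le b<h$. Under $z_2\mapsto\eps z_2$ with $\eps\to0$, it converges to the span of the leading monomials. Detection is open and invariant under linear changes of coordinates, so we may assume
\[
W=\operatorname{span}\{z_1^az_2^b:\ 0\le b<j,\ 0\le a<\ell_b\},\qquad
\ell_b=\begin{cases}j+1-b,&b<h,\\ j-b,&h\le b\le j.\end{cases}
\]
The key point is that $\ell_0>\ell_1>\cdots>\ell_j=0$.

Take $\theta=e^1$. By \eqref{eq:monomial}, $T^{-\ell_b}A_T(z_1^{\ell_b-1}z_2^b)$ tends to a nonzero multiple of $x_2^{b+1}$ for each $b<j$. By \eqref{eq:bounded}, every other monomial in $W$ is the limit of a family in $W$ with bounded image. So deleting the $r$ monomials $z_1^{\ell_b-1}z_2^b$ with $b<r$ leaves a residual $W'$ of codimension $r$, with $\lambda=\ell_r$. If $r\le h$, we have deleted only monomials of degree $j$. If $r>h$, we have deleted all those of degree $j$ and $r-h$ of degree $j-1$. In both cases $W'$ is standard, and $\dim W'\ge\beta(\cG-v)$. The induction hypothesis and Lemma~\ref{lem:infinity} complete the proof.
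\end{proof}

\section{Graphs of Bounded Degree}\label{apx:bounded}

Throughout this appendix $\Delta\ge2$.

\paragraph{Detection with Room to Spare.}
We first allow some forms to be wasted.

\begin{lemma}\label{lem:slack}
Let $C$ be a space of cycles of a graph with degrees at most $\Delta$. If $\dim W\ge\dim C+\eps N$ with $\eps>0$, and $t\ge(5\Delta/\eps)^4$, then $W$ detects $C$.
\end{lemma}

\begin{proof}
Split the nodes greedily into $\Delta^2+1$ classes, each with mutual distances at least $3$, and treat the classes in turn. In one step, take a residual $W'$ of codimension $\rho$ from Lemma~\ref{lem:residual} with parameter $\eps/2$. Add unused nodes of the current class to a set $S$, initially empty, for as long as $r_C(S)\le\rho$ can be maintained. Merging $S$ into one node creates no loop and identifies no edges. By \eqref{eq:merge} and Lemma~\ref{lem:infinity}, we may replace $(C,W)$ by $(C_S,W')$.

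This lowers $\dim W-\dim C$ by at most $\rho$ if the class is exhausted, and by at most $\Delta$ otherwise. The codimensions sum to at most $N$. So at every stage the total decrease is at most
\[
\Delta\cdot\frac{1024N}{\eps^3t}+(\Delta^2+1)\frac{4N}{\sqrt t}\le\frac{\eps N}2 .
\]
Thus $\dim W\ge\eps N/2$ throughout, and the next step is always possible. Each step lowers $\dim W$, so eventually all classes are exhausted and $C=0$.
\end{proof}

\paragraph{Exposing Many Ears.}
The \emph{flow} of a cycle through a node of degree two is its value on a fixed oriented edge at that node.

\begin{lemma}\label{lem:many}
Suppose that $\cG$ has degrees at most $\Delta$ and $n\le5\beta$. There are a set $D$ of nodes and a set $U$ of ear nodes of $\cG-D$ such that $|U|\ge\beta/(80\Delta^6)$, and the flows through the nodes of $U$ are linearly independent functionals on $Z(\cG-D)$.
\end{lemma}

\begin{proof}
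A \emph{window} is a walk $(a,v,w,b)$ of length three. Its \emph{border} consists of the neighbours of $v$ or $w$ outside the window. There are at most $n\Delta^3$ windows, and each border has at most $2\Delta$ nodes. Select windows independently with probability $\alpha=1/(20\Delta^5)$, and let $D$ be the union of their borders. Then
\[
\E\,\beta(\cG-D)\ge\beta-\Delta\,\E|D|\ge\beta-2\alpha n\Delta^5\ge\beta/2 .
\]

Call $(a,v,w,b)$ \emph{good} if these are consecutive nodes of a chordless circuit that avoids $D$ and has $v$ as its largest node; for a triangle, $a=b$. Such a circuit automatically avoids the border of this window. So the event that a window is good is independent of the event that it is selected.

Deleting the largest node of every circuit of $\cG-D$ leaves a forest, so there are at least $\beta(\cG-D)/\Delta$ such nodes. For each of them, a shortest circuit of $\cG-D$ having it as largest node is chordless, and provides a good window. Hence the expected number of selected good windows is at least $\alpha\beta/(2\Delta)=\beta/(40\Delta^6)$. Fix an outcome with at least this many, and let $U$ be the set of their nodes $v$.

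In a selected good window, both $v$ and $w$ have degree two in $\cG-D$. So each $v\in U$ is an ear node and arises from at most two such windows. Finally, each $v\in U$ lies on a circuit of $\cG-D$ that contains no larger node. The flows of these circuits through $U$ form a triangular matrix with nonzero diagonal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $t\ge\Delta^\kappa$]
All constants implied by $O(1)$ are absolute and independent of $\kappa$, and $\kappa$ is taken large compared with them.

\emph{Step 1: Reductions.}
Let $\cG$ be a counterexample to \eqref{eq:goal} with degrees at most $\Delta$ and as few nodes as possible. It has no node of degree at most one, and by Lemma~\ref{lem:ear} it has no ear node. Since $\sum_i(\deg(i)-2)\le2\beta$, there are at most $2\beta$ nodes of degree at least three, and their degrees sum to at most $6\beta$. Each node of degree two has two neighbours among them, so $n\le5\beta$. By Lemma~\ref{lem:slack}, $\beta>N/2$. Take $D$ and $U$ from Lemma~\ref{lem:many}, so that
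\[
|U|\ge\gamma N,\qquad\gamma=1/(160\Delta^6).
\]

We will remove almost all of $D$ without wasting any forms. We maintain a set $R$ of removed nodes, a set $X$ of marked nodes, a graph $\cG'$, and spaces $C\subseteq Z(\cG')$ and $W\subseteq\Omega$, such that:
\begin{enumerate}
\item[(a)] $\cG'$ arises from $\cG-R$ by merging marked nodes, without creating loops or identifying edges, and its degrees are at most $2\Delta^2$;
\item[(b)] $C$ contains the image of $Z(\cG-R)$, and $\dim C\le\dim W$;
\item[(c)] if $W$ detects $C$, then $\Omega$ detects $Z(\cG)$.
\end{enumerate}
Initially $R=X=\emptyset$, $C=Z(\cG)$ and $W=\Omega$. Distances are measured in $\cG$. A node of $\cG-R$ is \emph{available} if its distance from $X$ is at least $3$. Fix a prime $p$ with $\Delta<p\le2\Delta$.

\emph{Step 2: A move without waste.}
Suppose that $\dim C\ge\gamma N/2$. Lemma~\ref{lem:residual} gives a residual $W'$ whose codimension satisfies
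\begin{equation}\label{eq:rho}
2p^2\Delta<t\,\Delta^{-O(1)}\le\rho\le4N/\sqrt t .
\end{equation}
Suppose that we have a list $S$ of at least $p^2$ available nodes, with mutual distances at least $5$, along which $r_C$ increases strictly and first reaches or exceeds $\rho$ at the last node. Let $S^-$ be the list without its last $p^2$ nodes. Then
\[
r_C(S)\ge\rho,\qquad r_C(S^-)<\rho+\Delta-p^2 .
\]

Index the last $p^2$ nodes by $(a,b)\in\mathbb F_p^2$. Give the $j$-th neighbour in $\cG'$ of the node $(a,b)$ the label $(j,aj+b)\in\{1,\ldots,\Delta\}\times\mathbb F_p$, and mark it. There are at most $p\Delta$ labels, each is used at most $p$ times, and two neighbourhoods share at most one label.

We claim that merging nodes with equal labels creates no loop and identifies no edges of $\cG'-S$. By availability, the balls of radius two in $\cG'$ around the nodes of $S$ contain no previously marked node, so they are pairwise disjoint. This excludes loops. Suppose that edges $xy$ and $x'y'$ are identified, with $x\ne x'$ carrying the same label. Then $y$ and $y'$ lie in the two different balls containing $x$ and $x'$. They are therefore distinct and must also carry the same label. The two neighbourhoods would share two labels, which is impossible. This proves the claim. The merged nodes have degree at most $p\Delta\le2\Delta^2$.

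Now merge $S$ into a single node $o$, and then merge equally labelled nodes one pair at a time. At each stage the resulting map $\pi_*$ is injective on $C$. Indeed, by the claim, a cycle in its kernel is supported on the edges meeting $S$, and these form a forest. The number $r_{\pi_*C}(o)$ is the dimension of the space of vectors $((\pi_*c)_{uo})_u$ with $c\in C$. Before any labelled nodes are merged it equals $r_C(S)\ge\rho$. Each merger replaces two coordinates by their sum, and so lowers it by at most one. After all mergers it is at most
\[
r_C(S^-)+p\Delta<\rho+\Delta-p(p-\Delta)<\rho .
\]
We can therefore stop at a stage where it is exactly $\rho$.

Replace $(C,W)$ by $((\pi_*C)_o,W')$, delete $o$, and add $S$ to $R$. Both dimensions drop by $\rho$, and
\begin{equation}\label{eq:sandwich}
\pi_*(C_S)\subseteq(\pi_*C)_o\subseteq\pi_*(C_{S^-}),
\end{equation}
where the second inclusion holds because no neighbour of $S^-$ was merged. Thus (a) and (b) persist, and (c) persists by \eqref{eq:merge} and Lemma~\ref{lem:infinity}.

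\emph{Step 3: Choosing the lists.}
Split $D$ into at most $\Delta^5$ classes, each with mutual distances at least $5$, and treat the classes in turn. To build $S$, append available nodes of the current class that increase $r_C$, until either
\begin{enumerate}
\item[(i)] $r_C(S)\ge\rho-2p^2\Delta$, or
\item[(ii)] no available node of the class increases $r_C$.
\end{enumerate}
Then complete the list with \emph{fillers}: available nodes that increase $r_C$ and have distance at least $5$ from those already listed. Step 4 shows that they exist. When the fillers start we have $r_C(S)\le\rho-p^2\Delta$, so the last $p^2$ nodes are all fillers.

In case (i), at most $2p^2\Delta$ fillers are used. We make the move and stay with the same class. In case (ii), at most $\rho$ fillers are used, and no cycle in $C_{S^-}$ passes through an available node of the class. We make the move. By \eqref{eq:sandwich}, the nodes of the class that are still available meet no cycle of the new space $C$. We delete them and add them to $R$, which preserves (a)--(c), and go on to the next class.

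\emph{Step 4: The procedure completes.}
Let $Q$ be the set of fillers in the moves made so far, so that $R\subseteq D\cup Q$. The codimensions of these moves sum to at most $N$. By \eqref{eq:rho}, there have been at most $\Delta^{O(1)}N/t$ moves. Each marks at most $p^2\Delta$ nodes, and at most $\Delta^5$ of them are of type (ii). Hence
\begin{equation}\label{eq:small}
|X|+|Q|\le\Delta^{O(1)}N/\sqrt t .
\end{equation}
By (a) and (b), for large $\kappa$,
\[
\dim C\ge\beta(\cG-D-Q)\ge|U|-\Delta|Q|\ge\gamma N/2 ,
\]
so the hypothesis on $C$ in Step 2 holds for the next move. Suppose that a partial list $S$, with $|S|\le r_C(S)<\rho$, admitted no filler. Every cycle in $C_S$ would then be supported on the image of the nodes within distance $4$ of $S\cup X$. This would give
\[
\dim C\le\rho+\Delta^6(\rho+|X|)\le\Delta^{O(1)}N/\sqrt t<\gamma N/2,
\]
a contradiction. So the next move is always possible. Each move lowers $\dim W$, and hence all classes are eventually treated.

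\emph{Step 5: Using the ears.}
At the end, every node of $D$ at distance at least $3$ from $X$ has been removed. Let $U'$ consist of the nodes of $U$ at distance at least $5$ from $X\cup Q$. These are ear nodes of $\cG'$. Their flows are independent on $Z(\cG-D)$, in which $Z(\cG-D-Q)$ has codimension at most $\Delta|Q|$. By (b) and \eqref{eq:small},
\[
r_C(U')\ge|U'|-\Delta|Q|\ge\gamma N-\Delta^{O(1)}N/\sqrt t\ge\gamma N/2 .
\]
Therefore $\dim W\ge\dim C_{U'}+\gamma N/2$. Lemma~\ref{lem:slack}, with degree bound $2\Delta^2$ and $\eps=\gamma/2$, shows that $W$ detects $C_{U'}$. Restoring the nodes of $U'$ one at a time with Lemma~\ref{lem:ear} shows that $W$ detects $C$. By (c), $\Omega$ detects $Z(\cG)$, contrary to the choice of $\cG$.
\end{proof}

\end{document}
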